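# Optimal Semi-supervised Estimation of Event Rate with Doubly-censored Data under Long and Short Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electronic health record (EHR) shows a patient only between the first and last visits, so onset times are doubly censored. Chart review supplies the true outcome for $n$ patients, and surrogates are available for many more. For this setting Wang, Zhou, Cai and Wang (2023) proposed the SEEDS estimator of the survival rate $S(t)$. Its variance is of order $1/(n\pi)$, where $\pi$ is the fraction of patients under observation at age $t$. We show that neither the constant nor the order in $\pi$ is optimal, and we construct one estimator that is optimal in both respects. For a fixed censoring distribution, it is asymptotically normal and attains the local minimax variance, with no working model or smoothness assumption. Under the conditions of Wang et al., this variance is always strictly smaller than the one in their main theorem. When follow-up is short, with $\pi\to0$ and $n\pi^{3/2}\to\infty$, the minimax mean squared error is asymptotically $\Gamma/(n\sqrt\pi)$. The constant $\Gamma$ is given by an explicit matrix geometric mean, and the same estimator attains it.

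## 1 Introduction

EHR cohorts are widely used to study the age at which a disease begins, but they record that age imperfectly. Onset may precede the first visit or follow the last, so the event time is censored on both sides. Even within the follow-up window, a reliable date usually requires chart review. Diagnostic codes are available for everyone but are error-prone.

In the type 2 diabetes study of Wang et al. (2023), for instance, charts were reviewed for 1,613 of 115,236 patients. At any given age only some of the reviewed patients are under observation. It therefore matters how much the other reviewed patients can contribute.

Nonparametric estimation from doubly-censored data goes back to Turnbull (1974), with large-sample theory by Chang (1990) and Gu and Zhang (1993). These methods use no surrogates. Efficiency theory for incomplete data was developed by Robins et al. (1994). Berrett (2024) and Xu et al. (2025) treat non-monotone missingness with finitely many patterns, one of which is the complete record. Here the patterns form a continuum, and no patient need be observed throughout.

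Semi-supervised survival methods include Ahuja et al. (2023) for current status labels, Xu and Tan (2026) for a right-censored two-sample problem, and Zhou et al. (2026) for regression under double censoring. For the marginal survival rate under double censoring, the best result we know is SEEDS (Wang et al., 2023). It averages a root-$n$ imputation estimator, which uses the patients whose window contains $t$, and two kernel estimators based on current status labels. Its optimality is only among linear combinations of these three.

In this paper we find the smallest attainable risk and construct a **S**emi-supervised **T**ransport and **O**verlap **R**ate **E**stimator (STORE) that attains it. In Step 1, we move each current status label to age $t$, without bias, using the exact event times of other patients. We also form mean-zero contrasts between patients with overlapping windows. In Step 2, we combine these statistics by ridge regression.

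Several ingredients have precedents. Combining levels with changes estimated from overlapping samples is the idea behind composite estimation in rotating surveys (Patterson, 1950). Our increment estimator has the form used by Lawless and Nadeau (1995). Reaching efficiency through a growing list of moment conditions follows Chamberlain (1987); see also Portier and Segers (2019).

Section 2 gives the estimator, its asymptotic properties and the matching lower bounds. Section 3 compares it with SEEDS, and Section 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Proposed estimation method

Let $T$ be the event time and $\mathbf T^*=(T_1^*,\dots,T_q^*)$ the surrogate times, all in $[0,\infty]$. Let $\mathbf Z$ be a vector of baseline covariates and $\bar{\mathbf Z}$ a càdlàg vector process of cumulative covariates starting at zero. The full record $R=(T,\mathbf T^*,\mathbf Z,\bar{\mathbf Z})$ has law $Q$. The window $C=[L,U]$, where $0\le L<U<\infty$, has law $G$ and is independent of $R$.

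For an interval $I=[a,a']$, let $R_I$ be the part of the record seen through $I$. In it, each of $T,T_1^*,\dots,T_q^*$ is replaced by $0$ if it is below $a$ and by $\infty$ if it is above $a'$. The path $\bar{\mathbf Z}(u)$ is replaced by $\bar{\mathbf Z}\{(u\wedge a')\vee a\}-\bar{\mathbf Z}(a)$. We write $R^*$ and $R_I^*$ when $T$ is deleted.

We observe $n$ independent labeled copies of $O=(C,R_C)$ and $N$ further unlabeled copies of $W=(C,R_C^*)$. These are the data of Wang et al. (2023) in different notation. We assume only $N/n\to\infty$, whereas their Condition C3 requires $\lim\log N/\log n>8/5$.

Fix $t>0$. The target is $S(t)=\Pr(T\ge t)$. Write
$$1_J=1\{C\supset J\},\qquad \pi_J=E1_J,\qquad \pi(u)=\Pr(u\in C),\qquad \pi=\pi(t).$$
The *state* at age $u$ is $x_u=(Y_u,x_u^*)$, where
$$Y_u=1\{T\ge u\},\qquad x_u^*=(\mathbf Z,1\{T_1^*\ge u\},\dots,1\{T_q^*\ge u\}).$$
Let $y$ denote the first coordinate function of the state. For a function $f$ of the state, put $\Delta f(u)=f(x_{u+})-f(x_u)$.

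A *jump* is an age at which $x$ or $\bar{\mathbf Z}$ is discontinuous. Its *mark* is $m_u=(x_u,x_{u+},\bar{\mathbf Z}(u)-\bar{\mathbf Z}(u-))$, and $m_u^*$ is the mark with $Y$ deleted. A jump is *visible* if something other than $Y$ changes.

We use a bandwidth $b$ with $b^2/\pi\to1$. Split the data into $K=\lfloor(nb^3)^{1/2}\rfloor$ disjoint folds, each with $n_0=\lfloor n/K\rfloor$ labeled and $N_0=\lfloor N/K\rfloor$ unlabeled patients. Put $d=\lceil\log K\rceil$.

### 2.1 Step 1: An initial estimator and mean-zero contrasts

This step is carried out in each fold. Let $\mathbb P$ and $\mathbb P^u$ denote the labeled and unlabeled averages in the fold, let $\widehat\pi(u)=\mathbb P1\{u\in C\}$, and set $0/0=0$.

#### 2.1.1 Estimation based on transported labels

The supervised exact-label estimator is $\widehat S_D=\mathbb P[1\{t\in C\}Y_t]/\widehat\pi(t)$. To use the patients whose windows miss $t$, note that
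$$f(x_t)=f(x_l)+\sum_u\big(1\{l\le u\}-1\{t\le u\}\big)\Delta f(u).\tag{1}$$
For an interval $A$, let $n_A$ be the number of labeled patients with $L_i\in t+bA$, and define
$$\widehat M_A(f)=\frac1{n_A}\sum_{i:L_i\in t+bA}\Big[f(x_{i,L_i})+\sum_u\big(1\{L_i\le u\}-1\{t\le u\}\big)\frac{\mathbb P[1\{u\in C\}\Delta f(u)]}{\widehat\pi(u)}\Big].$$
Call $A$ *usable* if $n_A\ge n_0b/d$ and $\widehat\pi\ge b^2/d$ on the convex hull of $t$ and $t+bA$. The weights $1\{u\in C_i\}/\{n_0\widehat\pi(u)\}$ then sum to one at every relevant $u$. So for usable $A$, identity (1) gives
$$E\{\widehat M_A(f)\mid\text{windows}\}=Ef(x_t).\tag{2}$$
Unlike a kernel estimator, $\widehat M_A(f)$ has no smoothing bias.

Let $A_0=[-1,1]$. The initial estimator $\widehat S_0$ is $\widehat M_{A_0}(y)$ if $A_0$ is usable, and $\widehat S_D$ otherwise.

#### 2.1.2 Contrasts

Let $I\subset J$ and $A$ range over nonempty compact intervals with rational endpoints, with $|A|>0$. Let $F$ range over a countable algebra generating the Borel sets of the relevant space, and put $f=1_F$. The following statistics have mean exactly zero.

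1. The difference $\sqrt{n_0}\,b(\widehat S_0-\widehat S_D)$.
2. *Transport contrasts* $\sqrt{n_0b}\{\widehat M_A(f)-\widehat M_{A_0}(f)\}$, set to zero unless both intervals are usable.
3. *Overlap contrasts* $\sqrt{n_0}\,[\mathbb P\{1_Jf(R_I)\}\,\mathbb P1_I-\mathbb P\{1_If(R_I)\}\,\mathbb P1_J]$.
4. *Unlabeled contrasts* $c\sqrt{n_0}\{\mathbb P(B)-\mathbb P^u(B)\}$, of three kinds:
   - (a) $c=1$ and $B=\{C\supset J,\ R_J^*\in F\}$;
   - (b) $c=b^{-1/2}$ and $B=\{L\in t+bA,\ x_L^*\in F\}$;
   - (c) $c=b^{-3/2}$ and $B=\{\text{some visible jump }u\in(L,U]\cap(t+bA)\text{ has }m_u^*\in F\}$.

Fix an enumeration in which the $j$th contrast involves only intervals $A\subset[-j,j]$. Let $D$ be the vector of the first $d$ contrasts.

### 2.2 Step 2: Combination across folds

Let $(\xi_k,D_k)$ be the value of $(\sqrt{n_0b}\,\widehat S_0,D)$ in fold $k$, and let bars denote averages over folds. The STORE estimator is
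$$\widehat S=\frac{\bar\xi-\widehat\beta^{\sf T}\bar D}{\sqrt{n_0b}},\qquad \widehat\beta=\arg\min_\beta\Big\{\frac1K\sum_{k=1}^K(\xi_k-\bar\xi-\beta^{\sf T}D_k)^2+\frac{|\beta|^2}d\Big\}.$$
We estimate its variance by $\widehat\sigma^2/(nb)$, where
$$\widehat\sigma^2=K^{-1}\sum_k(\xi_k-\bar\xi-\widehat\beta^{\sf T}D_k)^2+1/d.$$

We treat $b$ as deterministic, but $\pi$ need not be known. One may set aside $n$ unlabeled patients and let $b^2$ be the fraction whose window contains $t$. Under our conditions $n\pi\ge n^{1/3}$ eventually. By Bernstein's inequality, $|b^2/\pi-1|\le n^{-1/7}$ except with probability smaller than every power of $1/n$. The results below then apply conditionally on $b$, and the risk bounds hold unconditionally once $\widehat S$ is truncated to $[0,1]$.

### 2.3 Asymptotic properties

#### 2.3.1 Long follow-up

First let $Q$ and $G$ be fixed. Let $\mathcal S$ be the space of square-integrable functions $s(O)$ with two properties:

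- $E(s\mid W)=0$.
- For every compact interval $I$ with $\pi_I>0$, there is a function $s_I$ of $R_I$ such that
$$E(s\mid C,R_I)=s_I\quad\text{almost surely on }\{C\supset I\}.\tag{3}$$

Let $\varphi_*$ be the orthogonal projection of $\varphi=1\{t\in C\}\{Y_t-S(t)\}/\pi$ on $\mathcal S$, and put $\Sigma_*=E\varphi_*^2$. A sequence $(Q_n,G_n)$ is *local* if $Q_n\to Q$ in total variation and $G_n\to G$ weakly. Along any sequence of laws, $S(t)$ denotes the current value of the target.

**Theorem 2.1.** *Under Condition C1 in the Appendix, which places no restriction on $Q$,*
$$\sqrt n\{\widehat S-S(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_*(O_i)+o_{L_2}(1)\ \xrightarrow{d}\ N(0,\Sigma_*),$$
*and $\widehat\sigma^2/b\to\Sigma_*$ in probability. Along every local sequence,*
$$\limsup_n\,nE\{\widehat S-S(t)\}^2\le\Sigma_*.$$

#### 2.3.2 Short follow-up

Now let $\pi\to0$ with $n\pi^{3/2}\to\infty$. Conditions C2 and C3 in the Appendix describe this regime. Near $t$, the density of $L$ tends to $g>0$, the state has limiting law $P_0$, and jumps occur with limiting intensity $du\,\Lambda(dm)$ and do not cluster.

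For a bounded function $f$ of the state, regard $\Delta f$ as a function of the mark and define
$$\rho_1(f)=f-P_0(f\mid x^*),\qquad \rho_2(f)=\Delta f-1\{\text{visible}\}\Lambda(\Delta f\mid m^*).$$
These are the parts of the level and of the increment that unlabeled data cannot predict.

Identify a function $a(x^*)$ with the vectors $a(z)\in\mathbb R^{2^q}$ of its values at $\mathbf Z=z$. Both $\rho_1$ and $\rho_2$ commute with multiplication by functions of $z$. Hence there are positive semidefinite matrices $\mathbf V(z)$ and $\mathbf H(z)$ such that, for all bounded $a$,
$$P_0\{\rho_1(ay)^2\}=P_0(a^{\sf T}\mathbf Va),\qquad \Lambda\{\rho_2(ay)^2\}=P_0(a^{\sf T}\mathbf Ha).$$
Let $\mathbf V\#\mathbf H$ be their geometric mean (Pusz and Woronowicz, 1975). In any basis that diagonalizes both quadratic forms, it is diagonal, with entries equal to the geometric means of theirs. Define
$$\Gamma=\frac1{2\sqrt g}\,P_0\big\{\mathbf 1^{\sf T}(\mathbf V\#\mathbf H)\mathbf 1\big\}.$$
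With baseline covariates only, and conditional density $f_T$ of $T$, this reduces to
$$\Gamma=\frac1{2\sqrt g}\,E\sqrt{f_T(t\mid\mathbf Z)\,S(t\mid\mathbf Z)\{1-S(t\mid\mathbf Z)\}}.$$

**Theorem 2.2.** *Under Conditions C2 and C3 in the Appendix,*
$$\limsup_n\,n\sqrt\pi\,E\{\widehat S-S(t)\}^2\le\Gamma.$$
*There are constants $\sigma_n^2$ with $\limsup\sigma_n^2\le\Gamma$ and $\widehat\sigma^2-\sigma_n^2\to0$ in probability, such that $\sqrt{nb}\{\widehat S-S(t)\}\to N(0,\sigma^2)$ in distribution along any subsequence on which $\sigma_n^2\to\sigma^2$. Wald intervals with standard error $\widehat\sigma/\sqrt{nb}$ have at least their nominal coverage asymptotically.*

#### 2.3.3 Optimality

**Theorem 2.3.** *Let $\widetilde S$ be any sequence of estimators. It may use the true law of $W$.*

*(a) Under C1, there is a local sequence along which*
$$\liminf_n\,nE\{\widetilde S-S(t)\}^2\ge\Sigma_*.$$
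*If $G$ has a joint density, $G_n$ can be taken to be $G$ conditioned on an event whose probability tends to one.*

*(b) If $(Q_n,G_n)$ satisfies C2 and C3, there are laws $Q_n'$ with $\|Q_n'-Q_n\|_{TV}\to0$ that satisfy C3 with the same $P_0$ and $\Lambda$, such that under $(Q_n',G_n)$,*
$$\liminf_n\,n\sqrt\pi\,E\{\widetilde S-S(t)\}^2\ge\Gamma.$$

Thus $\Sigma_*$ and $\Gamma$ are the exact local minimax constants, and STORE attains both without being told which regime holds.

When $\Gamma>0$, part (b) fails without $n\pi^{3/2}\to\infty$. The uncorrected average of the current status labels with $|L_i-t|\le Mb$ has mean squared error $O\{1/(nbM)\}+o(b^2)$. If $nb^3$ is bounded, this is below $\Gamma/(2nb)$ for large $M$ and $n$.

## 3 Comparison with SEEDS

Theorem 2.1 of Wang et al. (2023) gives their exact-label estimator $\widehat S_{\rm SSD}$ the asymptotic variance
$$\Sigma_{\rm SSD}=\pi^{-2}E\big[1\{t\in C\}\{Y_t-p(W)\}^2\big],$$
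where $p(W)\in(0,1)$ is the limit of a fitted logistic imputation.

**Theorem 3.1.** *(a) Assume C1 and, as Wang et al. do, that $U$ has a density that is continuous and positive at $t$. Then $\Sigma_*<\Sigma_{\rm SSD}$ for every logistic imputation model, even a correct one.*

*(b) Assume their Conditions C1–C6, the conclusions of their Theorems 2.1 and 2.2 for all three labels, and that $(L,U)$ has a bounded density near $(t,t)$. Then SEEDS equals $\widehat S_{\rm SSD}+o_p(n^{-1/2})$, so (a) applies to SEEDS.*

*(c) Fix $Q$. Let $G$ run through a sequence of designs with $\pi\to0$, each satisfying C1, for which C2 and C3 hold apart from the requirement on $n$. Then*
$$\Sigma_*\le\frac{\Gamma+o(1)}{\sqrt\pi},\qquad\text{whereas}\qquad\Sigma_{\rm SSD}\ge\frac{E\operatorname{Var}(Y_t\mid R^*)}{\pi}.$$

By (b), the two kernel estimators add nothing to SEEDS at first order. By (c), the relative efficiency of STORE grows at least as fast as $\pi^{-1/2}$, unless the surrogates and covariates determine $Y_t$.

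## 4 Discussion

We have determined the best possible accuracy for semi-supervised estimation of a survival rate under double censoring, for both fixed and shrinking windows. In both cases the gain comes from labeled patients who are not under observation at age $t$.

The results concern one age at a time and keep the assumption of independent censoring. They are asymptotic: the tuning was chosen to simplify the proofs, and we report no numerical study. The lower bounds use slowly shrinking neighborhoods, as in Hájek (1972), and the least favorable laws need not be contiguous to the center. Finally, Theorem 2.3(b) assumes no smoothness beyond C3. If $S$ is known to be smoother, further gains may be possible for very short windows.

## Appendix: Proofs of the Asymptotic Properties

Put $\tau_u=(u-t)/b$, and let $\mathcal N(h)$ be the number of jumps in $[t-h,t+h]$. The regularity conditions are as follows.

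- **C1.** $Q$ and $G$ are fixed, $L$ and $U$ have no atoms, and $\pi>0$.
- **C2.** $G=G_n$ satisfies $\pi\to0$, $n\pi^{3/2}\to\infty$ and $U-L\le\sqrt\pi$, and $L$ has a density $g_n$. The functions $g_n(u)$ and $\pi(u)/\pi$ are uniformly bounded. For each $M$ they converge, uniformly on $|\tau_u|\le M$, to $g>0$ and $1$.
- **C3.** Under $Q=Q_n$, the path $\bar{\mathbf Z}$ is a step function, and the law of $x_t$ tends to $P_0$ in total variation. Also $E\mathcal N(h)\lesssim h$ uniformly in $h$ and $n$. For each $M$,
$$E[\mathcal N(Mb)\{\mathcal N(Mb)-1\}]=o(b),\qquad b^{-1}E\sum_{\text{jumps }u}\delta_{(\tau_u,m_u)}\to d\tau\otimes\Lambda,$$
the latter in total variation on $|\tau|\le M$. Here $\Lambda$ is a finite measure whose $\mathbf Z$-marginal is absolutely continuous with respect to that of $P_0$.

For example, C2 holds if $L$ has a bounded density that is continuous and positive at $t$, and $U-L$ is $\varepsilon_n$ times an independent, bounded, positive variable, with $n^{-2/3}\ll\varepsilon_n\ll1$. Step processes include cumulative counts of codes.

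Write $\|\cdot\|_r$ for the $L_r$ norm and $\mathbb G\psi=\sqrt{n_0}(\mathbb P\psi-E\psi)$. A probability is *negligible* if it is smaller than every power of $1/n$. In both regimes,
$$K\to\infty,\quad Kn_0/n\to1,\quad N_0/n_0\to\infty,\quad n_0b^3\to\infty,\quad n_0b^2\gtrsim n^{1/6}.$$

Let $\widehat F_A$ be the empirical distribution function of the $\tau_{L_i}$ that lie in $A$, and let $F_A$ be the uniform distribution function on $A$. Under C2, for fixed $A$, $M$ and $\delta>0$,
$$\Big|\frac{n_A}{n_0b}-g|A|\Big|+\|\widehat F_A-F_A\|_\infty+\sup_{|\tau_u|\le M}\Big|\frac{\widehat\pi(u)}{b^2}-1\Big|\le\delta\tag{4}$$
except with negligible probability. The first two terms are handled by the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities. For the third, the step function $\widehat\pi$ takes each of its values at, or just to the right of, a window endpoint or $t-Mb$. Condition on the patient who supplies the endpoint, apply Bernstein's inequality to the others, and take a union bound.

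We first give two lemmas used in both regimes.

**Lemma A.1.** *Along a local sequence under C1, or under C2 and C3,*
$$\sqrt{Kn_0b}\,\{\widehat S-S(t)\}=K^{-1/2}\sum_{k=1}^Ke_k+r_n,\qquad\|r_n\|_2\le d^{O(1)}K^{-1/2}.$$
*Here $e_k=\xi_k-E\xi_k-\beta_n^{\sf T}D_k$ for a deterministic $\beta_n$, and $\|e_k\|_8\le d^{O(1)}$. Moreover,*
$$\sigma_n^2:=Ee_1^2\le\min_\beta\{\operatorname{Var}(\xi_1-\beta^{\sf T}D_1)+|\beta|^2/d\},\tag{5}$$
*and $\widehat\sigma^2=\sigma_n^2+1/d+O_p(d^{O(1)}K^{-1/2})$.*

**Proof.** We first show that $\xi_1-\sqrt{n_0b}\,S(t)$ and each coordinate of $D_1$ have $L_8$ norm $d^{O(1)}$. By Rosenthal's inequality, independent centered variables bounded by $\Theta$ satisfy $\|\sum X_i\|_8\lesssim(\sum EX_i^2)^{1/2}+\Theta$.

Condition on the windows, with $A\subset[-d,d]$ usable. The level part of $\sqrt{n_0b}\,\widehat M_A(f)$ has centered $L_8$ norm $O(\sqrt d)$. A state changes at most $q+1$ times, so each patient contributes at most $(q+1)d/\sqrt{n_0b^3}$ to the increment part. The second moments of these contributions sum to at most
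$$(q+1)\frac db\,E\sum_{|\tau_u|\le d}\Delta f(u)^2\lesssim d^2.$$
The last bound uses C3, or the fact that $b$ is bounded below under C1.

Hoeffding's inequality bounds the $L_8$ norms of the overlap contrasts. It also bounds that of $\sqrt{n_0}\,b\{\widehat S_D-S(t)\}$, since $\Pr\{\widehat\pi(t)<\pi/2\}$ is negligible. The fallback to $\widehat S_D$ is harmless: under C1 $b$ is bounded below, and under C2 the fallback has negligible probability by (4). For the unlabeled contrasts, $c^2\Pr(B)\lesssim d$ and $c^2/n_0\lesssim1$, so Rosenthal's inequality applies. This proves the moment bounds. By (2), the bias of $\widehat S_0$ is at most $\Pr\{\widehat\pi(t)=0\}$, which is negligible.

Let $\Omega=ED_1D_1^{\sf T}$ and $\gamma=E\xi_1D_1$, and put $\beta_n=(\Omega+d^{-1}\mathbf I)^{-1}\gamma$. This vector minimizes the right side of (5), which proves (5). Let $\widehat\Omega$ and $\widehat\gamma$ be the averages of $D_kD_k^{\sf T}$ and $(\xi_k-\bar\xi)D_k$. Then
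$$\widehat\beta-\beta_n=(\widehat\Omega+d^{-1}\mathbf I)^{-1}\{\widehat\gamma-\gamma-(\widehat\Omega-\Omega)\beta_n\}.$$
The inverse has norm at most $d$ and the folds are independent, so $\|\widehat\beta-\beta_n\|_4\le d^{O(1)}K^{-1/2}$. Apart from the bias, $r_n=-(\widehat\beta-\beta_n)^{\sf T}\sqrt K\bar D$, and Hölder's inequality gives its bound. The same estimates give the claim for $\widehat\sigma^2$. ∎

For a signed measure $\nu$ on records, let $\nu_I$ be its image under $R\mapsto R_I$.

**Lemma A.2.** *Let $\mu$ be a measure of mass $\zeta\ge1$ and $\nu$ a signed measure of mass zero, with $\theta_0|\nu|\le\mu/2$. Suppose $\mu+\theta\nu\ge\underline\mu\ge0$ for $|\theta|\le\theta_0$, and put $Q_\theta=(\mu+\theta\nu)/\zeta$. If the law of $W$ under $(Q_\theta,G)$ does not depend on $\theta$, then every estimator satisfies*
$$\sup_\theta E_\theta\{\widetilde S-S(t)\}^2\ge\frac{\nu(T\ge t)^2/\zeta^2}{n\mathcal I+10/\theta_0^2},\qquad\mathcal I=\int\!\!\int\frac{(d\nu_I)^2}{d\underline\mu_I}\,dG(I).$$

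**Proof.** The density of $O$ relative to its law at $\theta=0$ is affine in $\theta$ and lies in $[1/2,3/2]$. Its Fisher information is at most $\mathcal I$, and the unlabeled data carry none. The target is affine in $\theta$ with slope $\nu(T\ge t)/\zeta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared slope divided by the sum of the expected Fisher information and the prior information. The cosine-squared prior on $[-\theta_0,\theta_0]$ has information below $10/\theta_0^2$. ∎

### A.1 Asymptotic properties under long follow-up

Let $C_k$ be the convex hull of those of the first $k$ rationals that lie in $C$. Under C1, almost surely neither endpoint of $C$ is a jump. Hence
$$R_{C_k}\to R_C\quad\text{coordinatewise, almost surely.}\tag{6}$$

**Lemma A.3.** *Let $\mathcal K$ be the span of the functions $1_B-\Pr(B)$, with $B$ as in 4(a), and $(\pi_I1_J-\pi_J1_I)\{f(R_I)-Ef(R_I)\}$, with $I,J,f$ as in Section 2.1.2. Under C1, $\mathcal S$ is the orthogonal complement of $\mathcal K$ among centered square-integrable functions of $O$.*

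**Proof.** If $s\in\mathcal S$ and $\pi_I>0$, then $E\{s1_Jf(R_I)\}=\pi_JE\{s_If(R_I)\}$ for $J\supset I$. With $E(s\mid W)=0$, this gives $s\perp\mathcal K$.

Conversely, let $s$ be centered and orthogonal to $\mathcal K$. By the monotone class theorem, $s$ integrates to zero over $\{C\supset J,R_J^*\in F\}$ for all rational $J$ and all Borel $F$. These events are closed under intersection, and by (6) they generate $\sigma(W)$ up to null sets. Thus $E(s\mid W)=0$.

Since $1_I1_J$ is the indicator that $C$ contains the hull of $I\cup J$, the remaining orthogonality relations give
$$\pi_IE\{s1_I1_Jf(R_I)\}=E(1_I1_J)\,E\{s1_If(R_I)\}$$
for all rational $I,J$ and all bounded $f$. The identity extends to every compact $I$ by approximation from outside, because $L$ and $U$ have no atoms. The products $1_Jf(R_I)$ form a multiplicative class generating $\sigma(C,R_I)$. So (3) holds with $s_I=E(s1_I\mid R_I)/\pi_I$. ∎

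#### A.1.1 Proof of Theorem 2.1

Fix $\chi\in\mathcal K$. In (5), give the first type of contrast the coefficient $b^{-1/2}$, which turns $\xi_1$ into $\sqrt{n_0b}\,\widehat S_D$. Give the contrasts of types 3 and 4(a) their coefficients in $\chi$, multiplied by $\sqrt b$. These coefficients are bounded, so the penalty tends to zero.

Replacing the empirical window frequencies by their means, and dropping the unlabeled sampling error, shows that the centered combination is $\sqrt b\,\mathbb G(\varphi-\chi)+o_{L_2}(1)$. The variance of $\varphi-\chi$ is a polynomial in $1/\pi$, finitely many $\pi_J$, and finitely many $Q$-means of bounded functions. It therefore converges along local sequences. Taking the infimum over $\chi$ and using Lemma A.3 gives
$$\limsup_n\sigma_n^2/b\le\Sigma_*.\tag{7}$$
With Lemma A.1, this proves the risk bound.

Now fix the law, and put $s=\varphi_*$ and $\Phi=\mathbb Gs$. Since $E(s\mid W)=0$, $\Phi$ is uncorrelated with the unlabeled contrasts. Given the windows, every other statistic of Step 1 is a sum $\sum_i\chi_i(O_i)$ of bounded terms. Its conditional covariance with $\Phi$ is
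$$n_0^{-1/2}\sum_iE\{s(O_i)\chi_i(O_i)\mid\text{windows}\}.$$

By (3), $E\{sf(R_I)\mid C\}$ has the same value for almost all $C\supset I$. Hence the covariance is zero for an overlap contrast. For $\widehat S_D$, on $\{\widehat\pi(t)>0\}$, it is $n_0^{-1/2}$ times
$$E(s_{\{t\}}Y_t)=E(s\varphi)=\Sigma_*.\tag{8}$$

For $\widehat M_A(f)$, consider the functions $u\mapsto E\{s(O_i)f(x_{i,u})\mid C_i\}$ on $C_i$. Almost surely, any two of them agree at $t$ and at the rationals, within the intersection of their windows. They are left-continuous, and they are continuous at the window endpoints, which are almost surely distinct and are not atoms of any event time. So they agree on the whole intersection. The telescoping that gave (2) then shows that the covariance is $n_0^{-1/2}E\{s_{\{t\}}f(x_t)\}$ for every usable $A$.

Consequently $E(\Phi D_1)=0$ and $E(\Phi\xi_1)=\sqrt b\,\Sigma_*+o(1)$. It follows that
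$$E(e_1/\sqrt b-\Phi)^2=\sigma_n^2/b-\Sigma_*+o(1).$$
By (7), both sides tend to zero. Summing over the independent folds and applying Lemma A.1 completes the proof. ∎

#### A.1.2 Proof of Theorem 2.3(a)

We need a signed extension of consistent marginals, in the spirit of Vorob'ev (1962) and Kellerer (1964). Put $R_\emptyset=\mathbf Z$.

**Lemma A.4.** *Let $I_1,\dots,I_r$ be compact intervals. Let $\mu^1,\dots,\mu^r$ be finite signed measures with $\mu^i_{I_i\cap I_j}=\mu^j_{I_i\cap I_j}$ for all $i,j$. Then some finite signed measure $\nu$ satisfies $\nu_{I_j}=\mu^j_{I_j}$ for all $j$.*

**Proof.** Discard intervals contained in others, and order the rest so that both endpoints increase. Start with $\nu=\mu^1$, and suppose $\nu$ works for $I_1,\dots,I_{j-1}$. Define a map $\Psi$ on records as follows.

- If $I_{j-1}$ meets $I_j$, let $\Psi(R)=R_{I_j}$.
- Otherwise choose $u$ strictly between the two intervals. Let $\Psi(R)$ be $R_{I_j}$ with every event time below $u$ raised to $u$.

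In both cases $\Psi(R)_{I_j}=R_{I_j}$, and for $i<j$ the record $\Psi(R)_{I_i}$ is a function of $R_{I_{j-1}\cap I_j}$. Also $(\mu^j-\nu)_{I_{j-1}\cap I_j}=0$. Hence $\nu+(\mu^j-\nu)\circ\Psi^{-1}$ works for $I_1,\dots,I_j$. ∎

We may assume $\Sigma_*>0$. Take $s=\varphi_*$. Let $\mathcal E_k$ be the event that $C_k$ has positive length, and let $G^k$ be the law of $C_k$ given $\mathcal E_k$. Then $G^k\to G$ weakly.

Consider the finite family consisting of $\{t\}$ and the atoms of $G^k$. Each member $I$ has $\pi_I>0$. By (3), $E(s_J\mid R_I)=s_I$ for $I\subset J$, and $E(s\mid W)=0$ gives $E(s_I\mid R_I^*)=0$. So the measures $s_I\,dQ$ satisfy Lemma A.4. Their extension $\nu$ has mass zero and induces the zero measure for each $R_I^*$ in the family. By (8), $\nu(T\ge t)=\Sigma_*$.

Apply Lemma A.2 with design $G^k$, $\mu=Q+\eta|\nu|$, $\underline\mu=Q$ and $\theta_0=\eta/2$. By (3) and Jensen's inequality,
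$$\mathcal I=\sum_IG^k(\{I\})Es_I^2\le E(s^2\mid\mathcal E_k)\le\Sigma_*/\Pr(\mathcal E_k).$$
Therefore
$$\liminf_n\,n\sup_\theta E_\theta\{\widetilde S-S(t)\}^2\ge\frac{\Sigma_*\Pr(\mathcal E_k)}{(1+\eta\|\nu\|_{TV})^2}.$$
Letting $k\to\infty$ and $\eta\|\nu\|_{TV}\to0$ slowly with $n$, and choosing a nearly worst $\theta$, gives the required local sequence.

Suppose $G$ has a joint density. By the Lebesgue density theorem, $\Pr(L<l,U>u)>0$ for $G$-almost every $[l,u]$. So almost every window lies in a rational interval $I$ with $\pi_I>0$. Redefine $\mathcal E_k$ as the event that $C$ lies in one of the first $k$ such intervals, and put $G^k=G(\cdot\mid\mathcal E_k)$. Construct $\nu$ from these intervals and $\{t\}$. By (3), (6) and martingale convergence, $E(s_I\mid O)=s$ on $\{C\subset I\}$. Hence $\mathcal I=E(s^2\mid\mathcal E_k)$, and the argument ends as before. ∎

### A.2 Asymptotic properties under short follow-up

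Two positive semidefinite forms can be diagonalized in a common basis, which may be chosen measurably in $z$. Expand $\mathbf 1=\sum_ja_j(z)$, where $a_j$ is a multiple of the $j$th basis vector. Put $v_j=a_j^{\sf T}\mathbf Va_j$ and $w_j=a_j^{\sf T}\mathbf Ha_j$. The $a_j$ are orthogonal for both forms, and
$$\Gamma=P_0\sum_j\tfrac12\sqrt{v_jw_j/g},\qquad \mathbf Va_j/v_j=\mathbf Ha_j/w_j\ \text{ when }v_jw_j>0.\tag{9}$$
Let $\Lambda^-$ and $\Lambda^+$ be the images of $\Lambda$ under the states before and after the jump. By C3, the law of $x_u$ tends to $P_0$ uniformly on $|\tau_u|\le M$.

#### A.2.1 Proof of Theorem 2.2

*Second moments.* For bounded functions $\alpha_1(\tau,x)$ and $\alpha_2(\tau,m)$ that vanish for $|\tau|>M$, put
$$\psi[\alpha_1,\alpha_2]=b^{-1/2}\alpha_1(\tau_L,x_L)+b^{-3/2}\sum_{\text{jumps }u\in C}\alpha_2(\tau_u,m_u).$$
Then
$$E\psi[\alpha_1,\alpha_2]^2\to\int\{gP_0\alpha_1^2+\Lambda\alpha_2^2\}\,d\tau.\tag{10}$$
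Indeed, the squared terms give the limit, because a jump at $u$ falls in $C$ with probability $\pi(u)\sim b^2$. Products of distinct jumps contribute $b^{-3}O(b^2)o(b)=o(1)$. The cross term is $b^{-2}O(b^3)=o(1)$.

*Linearization.* Let $\kappa_A(\tau)=F_A(\tau)-1\{\tau\ge0\}$, and let primes denote almost-everywhere derivatives in $\tau$. We claim that, for fixed $A$ and $f$,
$$\sqrt{n_0b}\{\widehat M_A(f)-Ef(x_t)\}=\mathbb G\psi\big[g^{-1}\kappa_A'(f-P_0f),\ \kappa_A\Delta f\big]+o_{L_2}(1).\tag{11}$$
Both sides are bounded by a power of $n$, so we may work on the event (4). By (2), the left side is $n_0^{-1/2}$ times the sum over patients of
$$\psi\Big[\frac{n_0b}{n_A}1_A\,(f-P_0f),\ \frac{b^2}{\widehat\pi}(\widehat F_A-1\{\tau\ge0\})\Delta f\Big],$$
centered given the windows. Its two arguments are uniformly within $O(\delta)$ of those in (11). By conditional independence and (10), replacing them costs $O(\delta)$ in $L_2$.

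Changing to unconditional centering has squared cost $\operatorname{Var}E(\psi\mid C)$. The first part of $E(\psi\mid C)$ is $o(b^{-1/2})$ and vanishes outside an event of probability $O(b)$. The second part is at most a multiple of $b^{-3/2}$ times the conditional mean number of jumps in $C$ with $|\tau_u|\le M$. That number is $O(b)$ and has expectation $O(b^3)$. Hence the squared cost is $o(1)+O(b)$, which proves (11).

The unlabeled contrasts 4(b) and 4(c) equal, respectively,
$$\mathbb G\psi[1_A1\{x^*\in F\},0]\quad\text{and}\quad\mathbb G\psi[0,1_A1\{\text{visible},\,m^*\in F\}]$$
up to $o_{L_2}(1)$. This uses $N_0/n_0\to\infty$ and, for 4(c), the bound on products of distinct jumps.

*Optimization.* Let $\mathcal A$ be the countable set of rational affine combinations of the $\kappa_A$. Its members are piecewise linear, compactly supported, and continuous except for a jump of $-1$ at zero. Consider a finite sum
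$$\Upsilon(\tau,x)=\sum_j\kappa_j(\tau)f_j(x),\qquad \kappa_j\in\mathcal A,\quad f_j\text{ bounded},\quad\sum_jf_j=y.$$
It equals $\kappa_{A_0}y+\sum_j(\kappa_j-\kappa_{A_0})f_j$. Each $f_j$ can be approximated in $L_2(P_0+\Lambda^-+\Lambda^+)$ by linear combinations of the listed indicators. So by (11), adding transport contrasts to $\xi_1$ approximates the pair of arguments $(g^{-1}\{\Upsilon'-P_0\Upsilon'\},\Delta\Upsilon)$.

The arguments of the contrasts 4(b) span a dense set of square-integrable functions of $(\tau,x^*)$. Those of 4(c) do the same for functions of $(\tau,m^*)$ that vanish on invisible marks. Subtracting the projections on these two spaces, and using (5) and (10), we obtain
$$\limsup_n\sigma_n^2\le\int\big[g^{-1}P_0\{\rho_1(\Upsilon')^2\}+\Lambda\{\rho_2(\Upsilon)^2\}\big]d\tau.\tag{12}$$

For $v,w\ge0$, the function $\kappa(\tau)=-\frac12\operatorname{sgn}(\tau)e^{-\omega|\tau|}$ gives
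$$\int(v\kappa'^2/g+w\kappa^2)\,d\tau=\tfrac14(\omega v/g+w/\omega).$$
The infimum over $\omega>0$ is $\frac12\sqrt{vw/g}$, and members of $\mathcal A$ approach it. For each $j$ and $z$, let $\kappa_{j,z}$ be the first member of $\mathcal A$ that exceeds this value by at most $\delta$ when $(v,w)=(v_j,w_j)$.

Take $\Upsilon=\sum_j\kappa_{j,z}a_jy$ at those $z$ where every $|a_j|\le M$ and only the first $M$ members of $\mathcal A$ are used. Take $\Upsilon=\kappa_{A_0}y$ elsewhere. This is a finite sum of the allowed form. By orthogonality of the $a_j$ and dominated convergence, the right side of (12) has limit superior at most $\Gamma+2^q\delta$ as $M\to\infty$. Hence $\limsup\sigma_n^2\le\Gamma$, and Lemma A.1 gives the risk bound and the claim about $\widehat\sigma^2$.

If $\sigma_n\ge1/d$, the Lyapunov ratio of the $e_k$ and $\|r_n\|_2/\sigma_n$ are both at most $d^{O(1)}K^{-1/2}\to0$. The error standardized by $\sigma_n$ is then asymptotically $N(0,1)$. If $\sigma_n<1/d$, the normalized error is $O_p(1/d)=o_p(\widehat\sigma)$. The two cases give the limit laws and the coverage statement. ∎

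#### A.2.2 Proof of Theorem 2.3(b)

*The perturbation.* We may assume $\Gamma>0$. Fix a large $M$. At those $z$ where $M^{-1}\le v_j,w_j\le M$ and $|a_j|\le M$, put
$$\gamma_j(\tau,z)=\tfrac12\sqrt{v_jw_j/g}\;\big(e^{-\omega_j|\tau|}-e^{-\omega_jM}\big)_+,\qquad\omega_j=\sqrt{gw_j/v_j}.$$
Elsewhere omit the index $j$. Define the bounded functions
$$h(\tau,m)=\sum_j\gamma_j'\,\rho_2(a_jy)/w_j,\qquad k(\tau,x)=\sum_j\gamma_j\,\rho_1(a_jy)/v_j.$$
Orthogonality and direct integration give
$$\int(gP_0k^2+\Lambda h^2)\,d\tau=P_0\sum_j\int\Big(\frac{g\gamma_j^2}{v_j}+\frac{\gamma_j'^2}{w_j}\Big)d\tau\le\Gamma.\tag{13}$$
Also $\Gamma_M:=P_0\sum_j\gamma_j(0,\cdot)$ increases to $\Gamma$ as $M\to\infty$.

Let $R(x)$ be the record that stays in state $x$ at all positive ages, with $\bar{\mathbf Z}=0$. Its event times are $0$ or $\infty$. Let $R(u,m)$ be the record whose only jump at a positive age is at $u$, with mark $m$. Put $\mathcal T=[t-Mb,t+Mb]$. Let $\bar\nu$ and $\nu$ be the images under $(u,m)\mapsto R(u,m)$ of
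$$1_{\mathcal T}(u)\,du\,\Lambda(dm)\qquad\text{and}\qquad h(\tau_u,m)\,du\,\Lambda(dm).$$

The measure $\nu$ induces the zero measure for $R^*$. For visible marks, this follows from $\Lambda(h\mid m^*)=0$. For invisible marks, $R^*(u,m)$ does not depend on $u$, and $\int h\,d\tau=0$.

Next, write a bounded function of the state as $f=ay+f^*(x^*)$, so that $\rho_i(f)=\rho_i(ay)$. Using $\int h\,d\tau=0$ and then (9), we have for $u>0$
$$\int f(x_u)\,d\nu=b\,\Lambda\Big[\Delta f\int_{-\infty}^{\tau_u}h\,d\tau\Big]=b\,P_0\sum_j\gamma_j(\tau_u)\frac{a_j^{\sf T}\mathbf Ha}{w_j}=b\,P_0\{k(\tau_u,\cdot)f\}.\tag{14}$$
Taking $f=y$ gives $\nu(T\ge t)=b\Gamma_M$.

Let $\lambda$ be the sum of $\bar\nu$ and the image of $P_0+\Lambda^-$ under $x\mapsto R(x)$. We apply Lemma A.2 with
$$\mu=Q_n+2\eta\lambda,\qquad\underline\mu=Q_n+\eta\lambda,\qquad\theta_0=\eta/\|h\|_\infty.$$

*The information.* For finite measures $\alpha,\alpha'$ and bounded $\chi$,
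$$\int\frac{(\chi\,d\alpha)^2}{d\alpha'+\eta\,d\alpha}\le\int\chi^2d\alpha+\frac{\|\chi\|_\infty^2}\eta\|\alpha-\alpha'\|_{TV}.\tag{15}$$
This follows from the pointwise inequality $a^2/(a'+\eta a)\le a+(a-a')_+/\eta$.

Fix a window $I=[l,l']$ with $l>0$. By (14), $\nu_I$ is the sum of three pieces.

1. The first is $b\,k(\tau_l,x)P_0(dx)$ on the records $R(x)$. It vanishes unless $l\in\mathcal T$. Uniformly over such windows, $(Q_n)_I$ restricted to these records tends to $P_0$, because $l'-l\le2b$ and a jump with $|\tau_u|\le M+2$ has probability $O(b)$. By (15), the contribution to $\mathcal I$ is at most $b^3\{g\int P_0k^2d\tau+o(1)/\eta\}$.

2. The second is minus the image of $1_I(u)h\,du\,d\Lambda$ under the state before the jump, again on the records $R(x)$. Its density with respect to $\Lambda^-$ is at most $\|h\|_\infty|I\cap\mathcal T|$ in absolute value. Since $E|C\cap\mathcal T|^2\le2b\int_{\mathcal T}\pi(u)\,du$, its contribution is $O(b^4/\eta)$.

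3. The third is $1_I(u)h\,du\,d\Lambda$ on the records $R(u,m)$. Let $\alpha_n$ be the law of $(u,m_u)$ under $Q_n$, restricted to the event that exactly one jump has $|\tau_u|\le M+2$. If $I$ meets $\mathcal T$, then $(Q_n)_I\ge1_I(u)\alpha_n$ on these records. By C3, $\|\alpha_n-du\otimes\Lambda\|_{TV}=o(b)$ on $\mathcal T$. Integrating over windows replaces $1_I(u)$ by $\pi(u)\sim b^2$. By (15), the contribution is at most $b^3\{\int\Lambda h^2d\tau+o(1)/\eta\}$.

The third piece is carried by different records from the first two, and the triangle inequality combines the first two. If $\eta=\eta_n\to0$ slowly enough, (13) gives $\mathcal I\le b^3\{\Gamma+o(1)\}$. We may also arrange that $nb^3\eta_n^2\to\infty$. Since $\zeta\to1$, Lemma A.2 yields
$$\liminf_n\,nb\sup_\theta E_\theta\{\widetilde S-S(t)\}^2\ge\Gamma_M^2/\Gamma.$$

Finally, let $M\to\infty$ slowly and choose a nearly worst $\theta$. The added records have total mass $O(\eta_n)$ and at most one jump at a positive age. Their jump intensity at positive ages is at most $3\eta_n\,du\otimes\Lambda$. So the resulting laws $Q_n'$ satisfy C3 with the same limits, and $\|Q_n'-Q_n\|_{TV}\to0$. ∎

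### A.3 Proof of Theorem 3.1

(a) Let
$$\psi=\varphi-E(\varphi\mid W)=1\{t\in C\}\{Y_t-E(Y_t\mid W)\}/\pi.$$
Then $\varphi_*$ is the projection of $\psi$ on $\mathcal S$, so $\Sigma_*\le E\psi^2\le\Sigma_{\rm SSD}$. Also $\Sigma_{\rm SSD}>0$, because $0<p(W)<1$. It suffices to show that $\psi\in\mathcal S$ forces $\psi=0$.

Since $L<U$ and $U$ has positive density near $t$, there are $u_k\uparrow t$ with $\Pr(L\le u_k\le U<t)>0$. The function $\psi$ vanishes on these events, so (3) gives $\psi_{\{u_k\}}=0$. Hence $E[\psi1\{u_k\in C\}Y_{u_k}]=0$. Letting $k\to\infty$ yields $0=E(\psi Y_t)=\pi E\psi^2$.

(b) Let $\widehat{\mathbf S}$ be the vector of the three SEEDS components and $\widehat{\mathbf V}$ their estimated covariance matrix. Let $\mathbf B=\operatorname{diag}(1,\sqrt{h_l},\sqrt{h_u})$, where $h_l,h_u\to0$ are the kernel bandwidths.

Up to factors that are $O_p(1)$, each off-diagonal entry of $n\widehat{\mathbf V}$ is bounded by an average of kernel weights or of products of two kernel weights. These averages have bounded expectations, so the entries are $O_p(1)$. Hence $n\mathbf B\widehat{\mathbf V}\mathbf B$ converges to a positive diagonal matrix, and the SEEDS weights satisfy
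$$\frac{\widehat{\mathbf V}^{-1}\mathbf 1}{\mathbf 1^{\sf T}\widehat{\mathbf V}^{-1}\mathbf 1}=\mathbf B\{(1,0,0)^{\sf T}+o_p(1)\}.$$
The weights sum to one and $\sqrt n\,\mathbf B\{\widehat{\mathbf S}-S(t)\mathbf 1\}=O_p(1)$, which proves the claim.

(c) The bound on $\Sigma_{\rm SSD}$ holds because $W$ is a function of $(C,R^*)$ and $C$ is independent of $R$. For the $j$th design, Theorem 2.1 lets us choose an increasing sequence $n_j$ such that $n_j\pi^{3/2}\ge j$ and $n_jE\{\widehat S-S(t)\}^2\ge\Sigma_*-1$. Theorem 2.2 along this sequence gives $\limsup\sqrt\pi\,\Sigma_*\le\Gamma$. ∎
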